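# A Banach space of type 2 with no everywhere defined uniformly monotone operator and a nonholomorphic Markov semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract**

Resolvent methods for inclusion problems in $p$-uniformly convex Banach spaces rest on the uniform monotonicity of the duality mapping. In this paper, we ask whether Rademacher type and cotype are enough to supply a replacement for this mapping. For every $q>2$, we construct a separable reflexive Banach space $X$ of type 2 and cotype $q$ such that neither $X$ nor $X^*$ carries a uniformly monotone operator whose domain has an interior point. As applications, we show that no everywhere defined monotone kernel on $X$ makes all resolvents uniformly stable under residual vectors, and we exhibit a symmetric Markov semigroup whose $X$-valued extension is not holomorphic on $L_p$ for any $1<p<\infty$. The latter result disproves a conjecture of Pisier. Type $p$ and cotype $q$ guarantee the existence of such an operator, or the holomorphy of such semigroups, only when $p=q=2$.

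**Keywords** Uniformly monotone operator · Resolvent operator · Type and cotype · Holomorphic semigroup · Banach spaces

**Mathematics Subject Classification** 47H05 · 46B07 · 46B20 · 47D07

## 1 Introduction

Let $E$ be a real Banach space. A monotone operator $M:E\multimap E^*$ is called *uniformly monotone* if, for every $t>0$,

$$\omega_M(t):=\inf\{\langle u-v,x-y\rangle: u\in Mx,\ v\in My,\ \|x-y\|\ge t\}>0. \tag{1.1}$$

We study the following *kernel problem*:

$$\text{Find a uniformly monotone } M:E\multimap E^* \text{ whose domain has nonempty interior.} \tag{1.2}$$

Its solvability is invariant under isomorphisms. Two cases are familiar.

- If $E$ is a Hilbert space, the identity solves (1.2).
- If $E$ is $p$-uniformly convex and smooth, the generalized duality mapping $J_p$ solves (1.2), because for some $\tau>0$ (Xu 1991)
$$\tau\|x-y\|^p\le\langle J_px-J_py,x-y\rangle,\quad\forall x,y\in E. \tag{1.3}$$

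Inequality (1.3) and its Bregman form turn estimates for duality pairings into estimates in norm. In this role they underlie the split feasibility method of Schöpfer et al. (2008) and the method with residual vectors of Cholamjiak et al. (2019) for split inclusion problems and semigroups. The reach of this approach is described by the next two results.

**Theorem 1.1** (Enflo 1972; Pisier 1975) *A Banach space is superreflexive if and only if it has an equivalent $p$-uniformly convex norm for some $p<\infty$.*

**Theorem 1.2** (Borwein et al. 2009) *A Banach space is superreflexive if and only if it carries a lower semicontinuous uniformly convex function that is finite and continuous at the origin.*

Thus changing the Bregman function does not lead beyond superreflexive spaces. But the resolvent $(M+B)^{-1}M$ of a monotone operator $B$ makes sense for kernels $M$ that are not gradients (Bùi and Combettes 2020), and Theorem 1.2 says nothing about those. Problem (1.2) can be solved only if $E$ has nontrivial Rademacher type (Example 5.1), a condition strictly weaker than superreflexivity (James 1978). It is natural to ask whether this condition suffices.

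The same gap occurs in the theory of semigroups.

**Theorem 1.3** (Pisier 1982) *Let $1<p<\infty$ and let $\{T_t\}$ be a symmetric Markov semigroup on a measure space $\Omega$. Its extension to $L_p(\Omega;E_{\mathbb C})$ is holomorphic in each of the following cases:*

(i) *$E$ is superreflexive;*

(ii) *$E$ has nontrivial type and $\{T_t\}$ is a convolution semigroup on a locally compact abelian group.*

Part (ii) is the main step in Pisier's proof that nontrivial type is equivalent to $K$-convexity. He conjectured that nontrivial type suffices for every symmetric Markov semigroup. See Arhancet (2015) for the history and partial results, and also Xu (2015). We know of no earlier counterexample.

In this work, we answer both questions in the negative. For every $q>2$, we construct a separable reflexive space $X$ of type 2 and cotype $q$ on which (1.2) has no solution (Theorem 3.7) and for which the conclusion of Theorem 1.3 fails (Theorem 4.3). We also prove that a solution of (1.2) forces holomorphy on $L_2$ over countable probability spaces (Theorem 4.2). Together, these results determine all pairs of type and cotype that guarantee either property (Corollary 4.4).

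Several ingredients have earlier sources. Norms defined by disjoint families of test sets, and chaining estimates for their type, come from James (1974, 1978) and Pisier and Xu (1987). Tree decompositions with few boundary edges go back to Frederickson (1985). Averaging over the edges of a graph is in the spirit of Markov cotype (Ball 1992; Mendel and Naor 2014), and sparse graphs were used to separate local from global metric properties by Arora et al. (2012). Here we put a variation norm on a graph of large girth and add an $\ell_2$ term. This term confines the computation of type and cotype to forests, while the obstruction to (1.2) uses the whole graph.

## 2 Preliminaries

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent random signs and $|\cdot|$ denotes a Euclidean norm, or the cardinality of a set.

**Definition 2.1** A Banach space $E$ has *type* $p\in[1,2]$, respectively *cotype* $q\in[2,\infty]$, if there is $c>0$ such that all finite families in $E$ satisfy

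$$\Big(\mathbb E\Big\|\sum_\nu\varepsilon_\nu x_\nu\Big\|^2\Big)^{1/2}\le c\,\big\|(\|x_\nu\|)_\nu\big\|_{\ell_p},\quad\text{respectively}\quad \big\|(\|x_\nu\|)_\nu\big\|_{\ell_q}\le c\Big(\mathbb E\Big\|\sum_\nu\varepsilon_\nu x_\nu\Big\|^2\Big)^{1/2}.$$

The type is *nontrivial* if $p>1$.

We use the following known facts.

- For vectors $a_\nu$ in a Hilbert space and $2\le r<\infty$, we have $(\mathbb E|\sum\varepsilon_\nu a_\nu|^r)^{1/r}\le c_r(\sum|a_\nu|^2)^{1/2}$ (the Khintchine–Kahane inequality).
- A space of type 2 and cotype 2 is isomorphic to a Hilbert space (Kwapień 1972).
- If $E$ has type 2 and cotype $q<\infty$, then $E^*$ has cotype 2 and type $q/(q-1)$ (Maurey and Pisier 1976; Pisier 1982).
- A monotone operator is locally bounded at each interior point of its domain (Rockafellar 1969).
- There are finite 3-regular graphs of arbitrarily large girth (Erdős and Sachs 1963).

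A *symmetric Markov semigroup* on a countable probability space $(\Omega,\mathbb P)$ is a semigroup of stochastic matrices $T_t$, strongly continuous on $L_2(\Omega)$, such that $\mathbb P(x)T_t(x,y)$ is symmetric. The same matrices define a contraction semigroup on $L_p(\Omega;E_{\mathbb C})$, where $E_{\mathbb C}$ is the complexification of $E$. It is *holomorphic* if $t\mapsto T_t$ extends to a holomorphic operator-valued function on a sector around $(0,\infty)$.

**Lemma 2.2** (Kato 1970; see Pazy 1983, Theorem 2.5.6) *A strongly continuous contraction semigroup on a complex Banach space is holomorphic if there is $\kappa>0$ such that $\|f+T_tf\|\ge\kappa\|f\|$ for all $f$ and all $t>0$.*

For a function $f$ on a regular graph, $Af(x)$ denotes the average of $f$ over the neighbours of $x$.

**Lemma 2.3** *Suppose that there are $\theta>0$, finite 3-regular graphs with vertex sets $V_m$, and mappings $f_m$ from $V_m$ into the unit ball of $E$ such that $\|f_m(x)-f_m(y)\|\ge\theta$ for every edge $xy$, and*

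$$\delta_m:=\max_{x\in V_m}\|f_m(x)-Af_m(x)\|\to0 .$$

*Then problem (1.2) has no solution on $E$.*

*Proof* Let $M$ be a solution. By local boundedness, after a translation and a dilation we may assume that $M$ is defined on the closed unit ball and bounded there by $L$. Choose $u_x\in Mf_m(x)$. Summing over the $3|V_m|/2$ edges gives

$$\tfrac32|V_m|\,\omega_M(\theta)\le\sum_{xy}\langle u_x-u_y,f_m(x)-f_m(y)\rangle=3\sum_x\langle u_x,f_m(x)-Af_m(x)\rangle\le3|V_m|L\delta_m .$$

Hence $\omega_M(\theta)=0$, a contradiction. □

The next lemma is classical.

**Lemma 2.4** *Let $\mathcal D$ be a family of nonempty connected vertex sets in a finite forest. If $\mathcal D$ has no $k$ pairwise disjoint members, then some set of fewer than $k$ vertices meets every member of $\mathcal D$.*

*Proof* Root each component. Select a member whose top vertex $z$ is deepest. Every member that meets it contains $z$. Keep $z$, discard the members containing $z$, and repeat. The selected members are pairwise disjoint. □

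Let $F$ be a finite forest of maximum degree at most 3. For a vertex set $C$, let $\partial C$ be the set of edges with exactly one end in $C$. We call $C$ a *cell* if it is nonempty and connected and $|\partial C|\le3$. A *gate* of $C$ is a vertex of $C$ incident with an edge of $\partial C$.

**Lemma 2.5** *Let $w$ be a positive weight on the vertices of $F$. Every cell $C$ with at least two vertices can be partitioned into at most five cells, each of which is a single vertex or has weight at most $w(C)/2$.*

*Proof* A finite tree with nonnegative weights has a centroid, that is, a vertex whose removal leaves components of at most half the total weight. Let $z$ be a centroid of $C$. Then $\{z\}$ is a cell and $C\setminus\{z\}$ has at most three components. Each of them is a cell unless it is incident with three edges of $\partial C$. This happens for at most one component $C'$, and then $|\partial C'|=4$.

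Weight each vertex of $C'$ by the number of edges of $\partial C'$ incident with it, and let $z'$ be a centroid for this weight. Each edge at $z'$ either belongs to $\partial C'$ or leads to a part of $C'$ carrying at most two edges of $\partial C'$. There are at most three edges at $z'$, so one of them leads to a part carrying exactly two. Removing this edge splits $C'$ into two cells. □

## 3 Construction and main theorem

In this section, we construct the space and show that (1.2) has no solution on it. We use the following conventions:

- $\alpha\in(0,\frac12]$ is fixed, and $s>2$ is defined by $1-\frac2s=\frac\alpha2$;
- $c$ denotes a constant that depends only on $\alpha$ and may change from line to line;
- $R=4m$ with $m\in\mathbb N$;
- $S$ is the shift $(a_1,\dots,a_R)\mapsto(0,a_1,\dots,a_{R-1})$ on $\mathbb R^R$;
- $h_0=R^{-1/2}(1,\dots,1)$ and $h_k=S^kh_0$.

Thus $\|S\|\le1$, $h_k=0$ for $k\ge R$, and

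$$\langle h_k,h_0\rangle=(1-k/R)_+ . \tag{3.1}$$

Consider a finite graph with vertex set $V$, maximum degree at most 3 and girth greater than $2R$; forests are allowed. Let $d$ be its graph distance. A *probe* is a pair $\pi=(v,\Gamma)$, where $v\in V$ and $\Gamma$ is a set of at most three edges. Its *domain* $D(\pi)$ consists of those $x$ with $d(x,v)<R$ whose unique shortest path to $v$ uses no edge of $\Gamma$. The domain is connected and has at most $b:=2^{R+1}$ vertices.

For $\mu=(\mu_1,\dots,\mu_n):V\to\mathbb R^n$, put

$$\sigma_\pi(\mu)=\sum_{x\in D(\pi)}h_{d(x,v)}\otimes\mu(x)\in\mathbb R^R\otimes\mathbb R^n,$$

$$K_l(\mu)=\max\Big(\sum_j|\sigma_{\pi_j}(\mu)|^2\Big)^{1/2},\qquad N(\mu)=\Big(\sum_{l\ge0}2^{-\alpha l}K_l(\mu)^2\Big)^{1/2}.$$

The maximum is over all families of at most $2^l$ probes with pairwise disjoint domains. Both $K_l$ and $N$ are seminorms. We write $\|\mu\|_r=(\sum_x|\mu(x)|^r)^{1/r}$ and $\mu_\varepsilon=\sum_\nu\varepsilon_\nu\mu_\nu$. Note that

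$$\mathbb E|\sigma_\pi(\mu_\varepsilon)|^2=\sum_\nu|\sigma_\pi(\mu_\nu)|^2=|\sigma_\pi(\mu)|^2. \tag{3.2}$$

**Construction 3.1** *For $R=4m$, define $\Lambda\ge1$ and $\eta\in(0,1]$ by*

$$\Lambda^2=\frac{b^{1+\alpha/2}}{1-2^{-\alpha/2}},\qquad \eta^\alpha=\Lambda^{-2-2/\alpha}.$$

*Choose a finite 3-regular graph $G_m$, with vertex set $V_m$, whose girth exceeds $2^{2R+1}\eta^{-2}$. Let $X_m$ be $\mathbb R^{V_m}$ with the norm*

$$\|\mu\|_{X_m}=\big(\|\mu\|_2^2+N(\mu)^2\big)^{1/2},$$

*and let $X$ be the $\ell_2$-sum of the spaces $X_m$, $m\ge1$.*

**Lemma 3.2** *For every $\mu:V\to\mathbb R^n$, we have*

$$N(\mu)\le c\|\mu\|_1,\qquad N(\mu)\le\Lambda\|\mu\|_s,\qquad N(\mu)^2\le\sum_\nu N(\mu_\nu)^2 .$$

*Proof* If $\mu$ is supported at one vertex $x$, disjointness gives $K_l(\mu)\le|\mu(x)|$. The first estimate follows by the triangle inequality. The domains of $2^l$ probes cover at most $b2^l$ vertices. Hence the Cauchy–Schwarz and Hölder inequalities give $K_l(\mu)^2\le b(b2^l)^{\alpha/2}\|\mu\|_s^2$, which yields the second estimate. The third follows from (3.2). □

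We next show that, on a forest, every probe can be assembled from a fixed list of probes, with boundedly many from each level of the list.

**Lemma 3.3** *Let $F$ be a finite forest of maximum degree at most 3 without isolated vertices, and let $w$ be a positive weight on its vertices with total mass at most 1. There are sets of probes $\Pi_i$, $i\ge1$, depending only on $F$ and $w$, with the following properties.*

(i) *$|\Pi_i|\le15\cdot2^i$, each domain of a probe in $\Pi_i$ has weight at most $2^{1-i}$, and $\sum_{\pi\in\Pi_i}|\sigma_\pi(\mu)|^2\le15K_i(\mu)^2$ for all $\mu$.*

(ii) *For any probes $\pi_j=(v_j,\Gamma_j)$, $j\in J$, with disjoint domains, there are subsets $\Pi_i'\subset\Pi_i$ with $|\Pi_i'|\le30|J|$ such that, for all $\mu$,*

$$\Big(\sum_j|\sigma_{\pi_j}(\mu)|^2\Big)^{1/2}\le\sqrt{30}\sum_{i\ge1}\Big(\sum_{\pi\in\Pi_i'}|\sigma_\pi(\mu)|^2\Big)^{1/2}. \tag{3.3}$$

(iii) *If every $v_j$, and at least one end of every edge of every $\Gamma_j$, has weight greater than $2^{-a}$, where $a\in\mathbb N$, then $\Pi_i'=\emptyset$ for $i>a$.*

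*Proof* Start with the components of $F$ and apply Lemma 2.5 repeatedly until only single vertices remain. This gives a hierarchy of cells. Call its cells with at least two vertices *parents*, and let $\mathcal P_i$ be the set of parents with weight in $(2^{-i},2^{1-i}]$.

If one parent lies strictly inside another, its weight is at most half as large. Therefore the members of $\mathcal P_i$ are disjoint and $|\mathcal P_i|\le2^i$. Their children form a family $\mathcal C_i$ of at most $5\cdot2^i$ disjoint cells. Put

$$\Pi_i=\{(u,\partial C):C\in\mathcal C_i,\ u\text{ is a gate of }C\}.$$

The domain of $(u,\partial C)$ lies in $C$, and $C$ has at most three gates. Thus $\Pi_i$ is a union of 15 families, each consisting of at most $2^i$ probes with disjoint domains. This proves (i).

Fix $j$. Let $\Gamma_j^+$ consist of $\Gamma_j$ and the edges at $v_j$, so that $|\Gamma_j^+|\le6$. Call a cell of the hierarchy *cut* if it contains both ends of an edge of $\Gamma_j^+$. The component of $F$ containing $v_j$ is cut, and single vertices are not. Hence this component is partitioned by its maximal uncut cells, each of which has a cut parent. At most six members of $\mathcal P_i$ are cut, so at most 30 of these maximal cells belong to $\mathcal C_i$.

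Let $\Omega_j$ be the component of $v_j$ after the edges of $\Gamma_j$ are removed. An uncut cell either lies in $\Omega_j$ or misses it. Take a maximal uncut cell $C\subset\Omega_j$, and let $u$ be its vertex nearest to $v_j$. If $v_j\in C$, then $C=\{v_j\}$. Whether or not this happens, $u$ is a gate of $C$ and $d(x,v_j)=d(x,u)+d(u,v_j)$ for $x\in C$. Consequently,

$$\sum_{x\in C}h_{d(x,v_j)}\otimes\mu(x)=(S^{d(u,v_j)}\otimes I)\,\sigma_{(u,\partial C)}(\mu).$$

This term vanishes unless $d(u,v_j)<R$, that is, unless $u\in D(\pi_j)$. Let $\Pi_{i,j}$ be the set of probes $(u,\partial C)$ arising in this way with $C\in\mathcal C_i$ and $u\in D(\pi_j)$. Then $|\Pi_{i,j}|\le30$, and summing over the cells in $\Omega_j$ gives

$$|\sigma_{\pi_j}(\mu)|\le\sum_i\sum_{\pi\in\Pi_{i,j}}|\sigma_\pi(\mu)| .$$

For fixed $i$, the sets $\Pi_{i,j}$ are disjoint because the domains $D(\pi_j)$ are disjoint. Put $\Pi_i'=\bigcup_j\Pi_{i,j}$. The Minkowski and Cauchy–Schwarz inequalities give (3.3).

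Under the hypothesis of (iii), every cut parent has weight greater than $2^{-a}$, so it cannot belong to $\mathcal P_i$ with $i>a$. □

**Lemma 3.4** *On a forest as in Lemma 3.3, every $\mu:V\to\mathbb R^n$ satisfies*

$$\mathbb E N(\mu_\varepsilon)^2\le cN(\mu)^2, \tag{3.4}$$

$$\sum_\nu N(\mu_\nu)^2\le c\,n^\alpha\,\mathbb EN(\mu_\varepsilon)^2 . \tag{3.5}$$

*Proof* Put $\kappa_k=(\mathbb EK_k(\mu_\varepsilon)^2)^{1/2}$. We divide the proof into two steps.

**Step 1** We prove (3.4). Fix $k\ge0$. For $l\ge k$, call a probe *$l$-large* if $|\sigma_\pi(\mu)|>2^{-l/2}K_l(\mu)$. By the definition of $K_l$, there are no $2^l$ such probes with disjoint domains. Lemma 2.4 gives a set $Z_l$ of fewer than $2^l$ vertices that meets the domain of every $l$-large probe. Apply Lemma 3.3 with

$$w=\frac1{2|V|}+\sum_{l\ge k}2^{k-2l-2}\,\mathbf 1_{Z_l}.$$

This weight has mass at most 1 and does not depend on the signs. By (3.3) and Hölder's inequality, for every choice of signs,

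$$K_k(\mu_\varepsilon)\le c\sum_{i\le k+3}\Big(\sum_{\pi\in\Pi_i}|\sigma_\pi(\mu_\varepsilon)|^2\Big)^{1/2}+c\sum_{i\ge k+4}2^{7k/16}\Big(\sum_{\pi\in\Pi_i}|\sigma_\pi(\mu_\varepsilon)|^{16}\Big)^{1/16}.$$

By (3.2) and Lemma 3.3(i), the $i$th term of the first sum has $L_2$ norm at most $cK_i(\mu)$.

For the second sum, write $i=k+4+2r$ or $i=k+5+2r$ with $r\ge0$. A domain of a probe in $\Pi_i$ has weight at most $2^{-k-2r-3}$, whereas each vertex of $Z_{k+r}$ has weight at least $2^{-k-2r-2}$. Hence no probe in $\Pi_i$ is $(k+r)$-large. By the Khintchine–Kahane inequality, the $L_{16}$ norm, and therefore the $L_2$ norm, of the $i$th term is at most

$$c\,2^{7k/16}\,2^{i/16}\,2^{-(k+r)/2}K_{k+r}(\mu)\le c\,2^{-3r/8}K_{k+r}(\mu).$$

With $a_l=2^{-\alpha l/2}K_l(\mu)$ and $\alpha\le\frac12$, we obtain

$$2^{-\alpha k/2}\kappa_k\le c\sum_{i\le k+3}2^{-\alpha(k-i)/2}a_i+c\sum_{r\ge0}2^{-r/8}a_{k+r}.$$

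The right side is the convolution of $(a_l)$ with a summable sequence. Taking $\ell_2$ norms in $k$ proves (3.4).

**Step 2** We prove (3.5). Choose an integer $t\ge0$ with $n\le2^t<2n$, and fix $k$. For each $\nu$, take a family of probes attaining $K_k(\mu_\nu)$. For each probe $(v,\Gamma)$ in these families, mark $v$ and one end of each edge of $\Gamma$. The set $Z$ of marked vertices has at most $2^{k+t+2}$ elements. Apply Lemma 3.3 with

$$w=\frac1{2|V|}+2^{-k-t-3}\,\mathbf 1_Z .$$

Parts (ii) and (iii) give

$$K_k(\mu_\nu)\le c\sum_{i\le k+t+3}\Big(\sum_{\pi\in\Pi_i}|\sigma_\pi(\mu_\nu)|^2\Big)^{1/2},$$

where the sets $\Pi_i$ are the same for all $\nu$. By Minkowski's inequality, (3.2) and part (i),

$$\Big(\sum_\nu K_k(\mu_\nu)^2\Big)^{1/2}\le c\sum_{i\le k+t+3}\Big(\mathbb E\sum_{\pi\in\Pi_i}|\sigma_\pi(\mu_\varepsilon)|^2\Big)^{1/2}\le c\sum_{i\le k+t+3}\kappa_i .$$

Multiply by $2^{-\alpha k/2}=2^{\alpha t/2}\,2^{-\alpha(k+t-i)/2}\,2^{-\alpha i/2}$ and take $\ell_2$ norms in $k$, as in Step 1. This proves (3.5). □

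We now pass from forests to the graphs $G_m$.

**Lemma 3.5** *For all $m,n\ge1$ and all $\mu_1,\dots,\mu_n\in X_m$,*

$$\mathbb E\|\mu_\varepsilon\|_{X_m}^2\le c\sum_\nu\|\mu_\nu\|_{X_m}^2,\qquad\sum_\nu\|\mu_\nu\|_{X_m}^2\le c\,n^\alpha\,\mathbb E\|\mu_\varepsilon\|_{X_m}^2. \tag{3.6}$$

*Proof* We may normalize so that

$$\|\mu\|_2^2=\sum_\nu\|\mu_\nu\|_2^2=\mathbb E\|\mu_\varepsilon\|_2^2=1 .$$

Put $U=\{x:|\mu(x)|>\eta\}$, $\mu'=\mu\mathbf 1_U$, $\mu''=\mu-\mu'$ and $n_0=\Lambda^{2/\alpha}$. Since $\|\mu''\|_s^s\le\eta^{s-2}$, we have $\Lambda^2\|\mu''\|_s^2\le\Lambda^2\eta^\alpha=1/n_0$. Lemma 3.2 and Khintchine's inequality, applied at each vertex, give

$$N(\mu'')^2\le1,\qquad N(\mu_\nu'')^2\le1/n_0,\qquad\mathbb EN(\mu''_\varepsilon)^2\le\Lambda^2\big(\mathbb E\|\mu''_\varepsilon\|_s^s\big)^{2/s}\le c. \tag{3.7}$$

We claim that (3.4) and (3.5) hold for $\mu'$. This is clear if $U=\emptyset$. Otherwise, let $W$ be the set of vertices at distance less than $2R$ from $U$. Since $|U|\le\eta^{-2}$, we have $|W|\le2^{2R+1}\eta^{-2}$, which is smaller than the girth. Thus $W$ induces a forest $F$, and $F$ has no isolated vertices.

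If a probe $(v,\Gamma)$ of either $G_m$ or $F$ has a domain meeting $U$, then $d(v,U)<R$. In that case the ball of radius $R-1$ about $v$, with its shortest paths to $v$, is the same in both graphs. All other probes vanish on functions supported in $U$. Hence $N$ takes the same value in $G_m$ and in $F$ on such functions, and Lemma 3.4 proves the claim.

By the claim, (3.7) and Lemma 3.2,

$$\mathbb EN(\mu_\varepsilon)^2\le cN(\mu')^2+c\le cN(\mu)^2+c\le c\sum_\nu\|\mu_\nu\|_{X_m}^2 .$$

This gives the first inequality in (3.6). If $n\le n_0$, then similarly

$$\sum_\nu N(\mu_\nu)^2\le cn^\alpha\,\mathbb EN(\mu'_\varepsilon)^2+2\le cn^\alpha\big(\mathbb EN(\mu_\varepsilon)^2+1\big)=cn^\alpha\,\mathbb E\|\mu_\varepsilon\|_{X_m}^2 .$$

If $n>n_0$, then $\sum_\nu N(\mu_\nu)^2\le\Lambda^2\sum_\nu\|\mu_\nu\|_2^2=\Lambda^2\le n^\alpha$. The second inequality follows in both cases. □

**Lemma 3.6** *There is a mapping $f$ from $V_m$ into the probability vectors on $V_m$ such that $\|f(x)-Af(x)\|_1\le2/m$ for every $x$ and, for every edge $xy$,*

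$$\|f(x)-f(y)\|_{X_m}\ge\tfrac16,\qquad\|f(x)-f(y)\|_1\ge\tfrac16 .$$

*Proof* Let $\rho_r(x)$ be the uniform probability vector on the sphere of radius $r$ about $x$, and put $f=\frac1m\sum_{r=1}^m\rho_r$. The balls involved are trees, so $A\rho_r=\frac23\rho_{r+1}+\frac13\rho_{r-1}$ for $1\le r\le m$. Therefore

$$m(Af-f)=\tfrac23(\rho_{m+1}-\rho_1)+\tfrac13(\rho_0-\rho_m),$$

which gives the first estimate.

For an edge $xy$, take $\pi=(y,\{xy\})$. By (3.1),

$$\varphi(\mu):=\langle\sigma_\pi(\mu),h_0\rangle=\sum_{z\in D(\pi)}\Big(1-\frac{d(z,y)}R\Big)\mu(z).$$

This functional has norm at most 1 on both $X_m$ and $\ell_1(V_m)$. For $1\le r\le m$, the set $D(\pi)$ carries two thirds of $\rho_r(y)$ and one third of $\rho_r(x)$. Since $r\le R/4$, we obtain $\varphi(\rho_r(y))\ge\frac12$ and $\varphi(\rho_r(x))\le\frac13$. Hence $\varphi(f(y)-f(x))\ge\frac16$. □

**Theorem 3.7** *Let $q>2$, and choose $\alpha\in(0,\frac12]$ with $(1-\alpha)q>2$. The space $X$ of Construction 3.1 is separable and reflexive and has type 2 and cotype $q$. No uniformly monotone operator $M:X\multimap X^*$ has a domain with nonempty interior.*

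*Proof* An $\ell_2$-sum of a sequence of finite dimensional spaces is separable and reflexive. Summing (3.6) over $m$ shows that both inequalities hold in $X$. The first says that $X$ has type 2.

For the cotype, let $\|x_1\|\ge\dots\ge\|x_n\|$ in $X$. For $j\le n$, the second inequality and Jensen's inequality give

$$j\|x_j\|^2\le cj^\alpha\,\mathbb E\Big\|\sum_{\nu\le j}\varepsilon_\nu x_\nu\Big\|^2\le cj^\alpha\,\mathbb E\Big\|\sum_{\nu\le n}\varepsilon_\nu x_\nu\Big\|^2 .$$

Since $\sum_jj^{-(1-\alpha)q/2}<\infty$, the space $X$ has cotype $q$.

By Lemma 3.2, there is $c_1$, independent of $m$, with $\|\mu\|_{X_m}\le c_1\|\mu\|_1$. Divide the mappings of Lemma 3.6 by $c_1$. They then satisfy the hypotheses of Lemma 2.3 with $\theta=1/(6c_1)$ and $\delta_m\le2/m$. Hence (1.2) has no solution on $X$. □

## 4 Applications to resolvents and semigroups

In this section, $X$ is the space of Theorem 3.7.

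### 4.1 Resolvents with residual vectors

Suppose that (1.3) holds and $B$ is monotone. If $0\in(J_p+B)x$ and $e\in(J_p+B)y$, then $\|x-y\|^{p-1}\le\|e\|/\tau$. So a small residual $e$ has a small effect, uniformly in $B$. No choice of kernel gives this property on $X$.

**Corollary 4.1** *Let $M:X\to X^*$ be monotone and everywhere defined. In every ball of $X$ there are sequences $\{x_n\}$ and $\{y_n\}$ with $\inf_n\|x_n-y_n\|>0$ such that*

$$0\in(M+B_n)x_n,\qquad e_n\in(M+B_n)y_n,$$

*for some maximal monotone subdifferentials $B_n$ and some residual vectors $e_n\to0$ in $X^*$.*

*Proof* By Theorem 3.7, the restriction of $M$ to the ball is not uniformly monotone. So the ball contains $x_n,y_n$ with $\|x_n-y_n\|\ge\theta>0$ and

$$\gamma_n:=\langle Mx_n-My_n,x_n-y_n\rangle\to0 .$$

Choose $e_n$ with $\langle e_n,y_n-x_n\rangle=\gamma_n$ and $\|e_n\|\le\gamma_n/\theta$. Let $B_n$ be the normal cone operator of the line through $x_n$ and $y_n$, minus the constant $Mx_n$. The first inclusion is immediate. The second holds because $e_n-My_n+Mx_n$ annihilates $y_n-x_n$. □

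### 4.2 Symmetric Markov semigroups

We first show that a uniformly monotone operator can replace uniform convexity in Theorem 1.3(i), at least on $L_2$ of a countable space. As in Pisier (1982), the proof combines conditional expectations with a criterion of Kato–Beurling type.

**Theorem 4.2** *Suppose that (1.2) has a solution on $E$. Then every symmetric Markov semigroup on a countable probability space $\Omega$ is holomorphic on $L_2(\Omega;E_{\mathbb C})$.*

*Proof* As in Lemma 2.3, we may assume that a solution $M$ is defined and bounded by $L$ on the closed unit ball. We write $\|\cdot\|_2$ for $L_2$ norms.

**Step 1** Let $(Y_0,Y_1)$ be one step of a stationary reversible chain on $\Omega$ with transition matrix $P$. Suppose that $f\in L_2(\Omega;E)$ satisfies $\|f\|_2=1$ and $\|f-Pf\|_2\le\delta$. We show that $\|f(Y_0)-f(Y_1)\|_2\le\frac12$ if $\delta$ is smaller than a positive constant depending only on $M$.

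Write $f=\rho g$, where $\rho(x)=\|f(x)\|$ and $\|g(x)\|\le1$, and choose $u(x)\in Mg(x)$. Subscripts 0 and 1 denote evaluation at $Y_0$ and $Y_1$. Pointwise, $\rho\le P\rho+\|f-Pf\|$. Multiplying by $\rho$ and integrating gives $\mathbb E\rho_0\rho_1\ge1-\delta$. Thus $\|\rho_0-\rho_1\|_2\le\sqrt{2\delta}$. By reversibility,

$$\begin{aligned}I&:=\mathbb E\,\rho_0\rho_1\langle u_0-u_1,g_0-g_1\rangle\\&=2\,\mathbb E\,\rho_0\langle u_0,f_0-f_1\rangle+2\,\mathbb E\,(\rho_1-\rho_0)\langle u_0,f_0\rangle\le2L\big(\delta+\sqrt{2\delta}\big).\end{aligned}$$

We also have $\|f_0-f_1\|\le|\rho_0-\rho_1|+\sqrt{\rho_0\rho_1}\,\|g_0-g_1\|$. Separating the event $\|g_0-g_1\|\ge\frac14$ gives

$$\|f_0-f_1\|_2\le\sqrt{2\delta}+\Big(\frac1{16}+\frac{4I}{\omega_M(1/4)}\Big)^{1/2}.$$

The right side is at most $\frac12$ for small $\delta$.

**Step 2** Fix $\kappa\in(0,\frac14]$ such that Step 1 applies with $\delta=2\kappa$. Suppose that $\|f\|_2=1$ and $\|f+T_tf\|_2\le\kappa$ for some $t>0$. Put $P=T_{t/2}$, and let $Y_0,\dots,Y_4$ be the stationary chain with transition matrix $P$. Then

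$$\|f-P^4f\|_2=\|(I-P^2)(f+P^2f)\|_2\le2\kappa .$$

Step 1, applied to $P^4$, gives $\|f(Y_0)-f(Y_4)\|_2\le\frac12$. Conditioning on $Y_1$, we obtain $\|Pf-P^3f\|_2\le\frac12$. Since $\|Pf+P^3f\|_2\le\kappa$, it follows that $\|Pf\|_2\le\frac38$. Hence

$$1\le\kappa+\|P^2f\|_2\le\tfrac14+\tfrac38,$$

a contradiction. So $\|f+T_tf\|_2\ge\kappa\|f\|_2$ on $L_2(\Omega;E)$. Taking real and imaginary parts and applying Lemma 2.2 completes the proof. □

The next theorem disproves Pisier's conjecture.

**Theorem 4.3** *There is a symmetric Markov semigroup on a countable probability space $\Omega$ that, for every $1<p<\infty$, is holomorphic neither on $L_p(\Omega;X_{\mathbb C})$ nor on $L_p(\Omega;X^*_{\mathbb C})$. In particular, (1.2) has no solution on $X^*$.*

*Proof* Let $\Omega$ be the disjoint union of the sets $V_m$, where $V_m$ has mass $2^{-m}$, spread uniformly. On $V_m$ put

$$T_t=\exp\big(3Rt(A-I)\big),\qquad R=4m .$$

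This defines a symmetric Markov semigroup. Let $p'$ be the conjugate exponent of $p$. Define $\phi_m:\Omega\to X$ and $\psi_m:\Omega\to X^*$ to be zero outside $V_m$ and, for $x\in V_m$,

$$\phi_m(x)=2^{m/p}\,\mathbf 1_{\{x\}}\in X_m,\qquad\psi_m(x)=2^{m/p'}\big\langle\sigma_{(x,\emptyset)}(\cdot),h_0\big\rangle\in X_m^* .$$

Then $\|\phi_m\|_{L_p}\le c_1$ and $\|\psi_m\|_{L_{p'}}\le1$. Let $Y$ be the simple random walk on $G_m$ in continuous time, with jump rate 1 and uniform initial point. By (3.1) and symmetry,

$$F_m(t):=\langle\psi_m,T_t\phi_m\rangle=\langle T_t\psi_m,\phi_m\rangle=\mathbb E\Big(1-\frac{d(Y_0,Y_{3Rt})}R\Big)_+ .$$

Lift the walk to the 3-regular tree. Away from its starting point, the distance from that point increases with probability $\frac23$ and decreases with probability $\frac13$ at each jump. By the law of large numbers, the distance at time $3Rt$, divided by $R$, tends to $t$ in probability. The girth of $G_m$ exceeds $R^2$, so the distances in the tree and in $G_m$ agree with probability tending to 1. Therefore

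$$F_m(t)\to(1-t)_+\quad\text{for every }t>0. \tag{4.1}$$

Suppose that the semigroup is holomorphic on $L_p(\Omega;X_{\mathbb C})$ or on $L_{p'}(\Omega;X^*_{\mathbb C})$. Then the functions $F_m$ extend holomorphically to a disc centred at 1, with a bound independent of $m$. By Montel's theorem and (4.1), some holomorphic function on this disc equals $(1-t)_+$ on its real diameter. This is impossible. The last assertion follows from Theorem 4.2. □

**Corollary 4.4** *Let $1\le p\le2\le q\le\infty$. The following statements are equivalent:*

(i) *problem (1.2) has a solution on every Banach space of type $p$ and cotype $q$;*

(ii) *for every Banach space $E$ of type $p$ and cotype $q$, every symmetric Markov semigroup on a countable probability space $\Omega$ is holomorphic on $L_2(\Omega;E_{\mathbb C})$;*

(iii) *$p=q=2$.*

*Proof* Kwapień's theorem gives (iii) ⟹ (i), and Theorem 4.2 gives (i) ⟹ (ii). Suppose that (iii) fails. Construct $X$ with type 2 and cotype $q_0$, where $q_0>2$ is close to 2. If $q>2$, then $X$ has type $p$ and cotype $q$. If $p<2$, then $X^*$ has type $p$ and cotype $q$. In both cases, Theorem 4.3 shows that (ii) fails. □

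## 5 Examples

In this section, we illustrate the hypotheses of the main theorem.

**Example 5.1** Let $E$ have no nontrivial type. Then $E$ contains 2-isomorphic copies of $\ell_1^n$ for all $n$ (Maurey and Pisier 1976). The $\ell_1$ estimates of Lemma 3.6, together with Lemma 2.3, show that (1.2) has no solution on $E$. Thus nontrivial type is necessary for (1.2). By Theorem 3.7, it is not sufficient.

**Example 5.2** Write the elements of $X$ as $\mu=(\mu^m)_{m\ge1}$ with $\mu^m\in X_m$. Let $(\cdot,\cdot)$ be the Euclidean inner product on $\mathbb R^{V_m}$, and let $\Lambda_m$ be the constant $\Lambda$ of Construction 3.1. Define

$$\langle M_1\mu,\xi\rangle=\sum_m(\mu^m,\xi^m),\qquad\langle M_2\mu,\xi\rangle=\sum_m(1+\Lambda_m^2)(\mu^m,\xi^m),$$

where $M_2$ is defined only for $\mu$ with finitely many nonzero components. The operator $M_1:X\to X^*$ is bounded, linear and strictly monotone. The operator $M_2$ is linear and densely defined, and Lemma 3.2 gives $\langle M_2\mu,\mu\rangle\ge\|\mu\|_X^2$. So in Theorem 3.7, uniform monotonicity cannot be weakened to strict monotonicity, and a domain with nonempty interior cannot be replaced by a dense domain.
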